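# Model reference adaptation for nonlinear online parameter identification from one noisy reading at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model reference adaptive systems identify the parameters of an evolution equation while the process is running. For infinite-dimensional parameters that enter nonlinearly, their convergence theory requires the complete state and a coercivity condition at every instant, and its error bound for noisy data does not tend to zero. We construct a method that uses one scalar reading per time window. The reading samples an injective observation operator at a random time and position, with centred noise of any finite variance. We assume that the equation is strongly monotone in the state and sufficiently regular, that the parameter lies in a known compact convex set, and that coercivity holds in a time average. Parameter and state then converge almost surely and in mean square from any initial guess. For dissipative reaction–diffusion equations in dimension $d$ with point readings and a bounded, uniformly continuous state, persistence of excitation can replace coercivity. A coefficient of Sobolev smoothness $\beta>d/2$ with known boundary behaviour is recovered with mean square error $O(t^{-2\beta/(2\beta+4+d)})$, and this exponent is optimal.

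## 1 Introduction

Spatially varying coefficients of a time-dependent PDE often have to be estimated during operation. A model reference adaptive system (MRAS) does this by running a copy of the model and correcting its parameter according to the mismatch with the data. In practice these data come from a few imperfect sensors.

For models that are linear in the parameter, the infinite-dimensional theory goes back to Baumeister, Scondo, Demetriou and Rosen [4]. Partial observations were treated by Kügler [11] and by Boiger and Kaltenbacher [5], again for linear parameter dependence. The parameter convergence theorem of [5] assumes link conditions that control the unobserved state error by the observed one.

Kaltenbacher and Nguyen [10] allowed nonlinear parameter dependence. Their main result, Proposition 2.1, gives exponential convergence if the whole state $z$ is known at all times and
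$$\langle f(q,z(t))-f(q^*,z(t)),q-q^*\rangle\ge c\|q-q^*\|_H^2\tag{C}$$
holds at all times. For noisy data, their Proposition 2.3 leaves a residual error governed by the errors in the smoothed data and its time derivative. They leave partial observations open. The recent implementations [1, 9] also use the complete state.

A second line of work concerns noisy point samples of a stationary state. Nickl, van de Geer and Wang [12] derived rates for penalized least squares in the Schrödinger and Darcy problems. Wang [17] attained these rates in polynomial time by smoothing the data first. This route is not available when the state changes substantially from one reading to the next. Stochastic gradient methods for nonlinear inverse problems are analysed in [2, 7], under conditions on the nonlinearity of a fixed forward map.

We extend the theory of [10] as follows.

- **One noisy scalar per time window suffices** (Theorem 2.4). The observation operator can be any injective one, the noise need not be small or decay, and (C) is needed only in a weighted time average.
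- **For reaction–diffusion equations, monotonicity in the parameter is unnecessary** (Theorem 3.1). With point readings and a bounded, uniformly continuous state, an excitation condition yields the rate stated in the abstract. No method has a better exponent over this class, even offline and with adaptively placed sensors (Proposition 3.3).
- **With complete exact data, averaged coercivity gives exponential convergence** for an implicit update law (Proposition 2.5). This needs a Hilbert space setting with compact embedding and continuity in the parameter.

The first two results use hypotheses that the complete-data theorem of [10] does not need: a known compact convex parameter set, and an equation that is strongly monotone and sufficiently regular in the state. They also run a finite bank of models. Its size is independent of the noise level and of the desired accuracy, but it may be large. For states with bounded energy per window, finitely many additional sensors can replace the bank (Remark 2.2).

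Several tools are borrowed: modulating functions [15], stochastic approximation with monotone fields [8] and on growing subspaces [19], supervisory observers [6], and minimum distance selection [18]. The main new step concerns the nonlinearity in the state. We insert a crude state estimate only into a secant slope of $f$. Its error is then multiplied by the tracking error, so an estimate of fixed accuracy leaves no asymptotic bias.

The remainder of this section introduces the model and the method. Section 2 contains the convergence analysis, and Section 3 treats two coefficient problems. Auxiliary results and the lower bound are proved in the Appendix.

### 1.1 The state system and its observation

Let $U\hookrightarrow H\hookrightarrow U^*$ be a Gelfand triple of real separable Hilbert spaces with compact embeddings and $\|v\|_H\le C_U\|v\|_U$. The exact state $z\in L^2_{\rm loc}([0,\infty);U)\cap H^1_{\rm loc}([0,\infty);U^*)$ solves
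$$D_tz+f(t,q^*,z)=g,\qquad t>0.\tag{1}$$
The source $g\in L^2_{\rm loc}([0,\infty);U^*)$ is known. The parameter $q^*\in\mathcal D\subset H$ and the initial state $z(0)$ are unknown. The map $f:[0,\infty)\times\mathcal D\times U\to U^*$ is measurable in $t$ and continuous in $(q,u)$.

Let $(\Theta,\mu)$ be a standard probability space of sensor positions, let $Z=L^2(\Theta,\mu)$, and let $G\in\mathcal L(U,Z)$ be **injective**. For point sensors, $\Theta$ is the spatial domain and $G$ is the embedding.

Time is divided into windows $I_k=[k,k+1)$. The unit of time is arbitrary. Window $k$ provides the single number
$$y_k=[Gz(T_k)](\theta_k)+\xi_k.\tag{2}$$
Let $\mathcal F_k$ be the $\sigma$-algebra generated by the earlier windows. The time $T_k$ is uniform on $I_k$ and independent of $\mathcal F_k$. The position $\theta_k$ has law $\mu$ and is independent of $(\mathcal F_k,T_k)$. Conditionally on all of these, $\xi_k$ has mean zero and variance at most $\sigma^2$.

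**Notation.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $H$, and $\langle\cdot,\cdot\rangle$ for dual pairings. Further, $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, and $\Pi_{\mathcal D}$ is the metric projection in $H$. We put $\chi(t)=2\sin^2(\pi t)$, so that $\int_{I_k}\chi=1$. The argument $t$ is usually omitted. Operator families are assumed strongly measurable.

### 1.2 The adaptive system

Let $W(t)$ be a known family of linear operators that vanishes at integer times, for instance $W=\chi\,\mathrm{Id}$. We call it the *multiplier* and define the averaged residual by
$$\langle F_k(q),w\rangle:=\int_{I_k}\langle f(q,z)-f(q^*,z),Ww\rangle\,dt.\tag{3}$$
Let $S(t,q,u,v)\in\mathcal L(U,U^*)$ be a known *slope* of $f$, meaning that $f(q,u)-f(q,z)=S(q,u,z)(u-z)$. Set
$$\Psi(q,u,v)w:=S(q,u,v)^*Ww-W'w .$$
Suppose that $u$ solves $D_tu+f(q,u)=g$ on $I_k$. Subtracting (1), testing with $Ww$ and integrating by parts gives
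$$\langle F_k(q),w\rangle=-\int_{I_k}\langle\Psi(q,u,z)w,u-z\rangle\,dt,\qquad w\in U.\tag{4}$$

We estimate the right-hand side from one reading, for $w$ in a finite-dimensional space $Q_n\subset U$. This takes two approximations, both with a fixed tolerance $\delta\in(0,1]$.

First, we choose $R_n\in\mathcal L(H,Z)$ and $V_n<\infty$ such that
$$|(Gv,R_n\Psi w)_Z-(v,\Psi w)|\le\delta\|v\|_U\|w\|,\qquad \|R_n\Psi w\|_{L^\infty(\mu)}^2\le V_n\|w\|^2\tag{5}$$
for all $v\in U$, $w\in Q_n$ and all arguments of $\Psi$. Under (A5) below this is always possible, by Auxiliary result A.1(a).

Second, we replace $z(T_k)$ inside $\Psi$ by a *pilot* $\hat z_k\in H$ satisfying
$$\mathbb E_k\|\hat z_k-z(T_k)\|^2\le\delta^2\qquad\text{for }k\ge k_0,\tag{6}$$
with a deterministic $k_0$. The pilot is formed before $\theta_k$ is drawn, so the conditions on $\theta_k$ and $\xi_k$ are understood with $\hat z_k$ adjoined to $(\mathcal F_k,T_k)$. Section 2.2 shows how to work with the data (2) alone.

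Given $(q_0,u_0)\in\mathcal D\times H$, nonincreasing gains $\gamma_k>0$ and levels $n_k$, the adaptive system is
$$D_tu+f(q_k,u)=g\quad\text{on }I_k,\qquad u(0)=u_0,\tag{7}$$
$$\Gamma_k=\big(y_k-[Gu(T_k)](\theta_k)\big)\sum_j[R_{n_k}\Psi_k\varphi_j](\theta_k)\,\varphi_j,\tag{8}$$
$$q_{k+1}=\Pi_{\mathcal D}(q_k-\gamma_k\Gamma_k).\tag{9}$$
Here $u$ is continuous in $H$, $\Psi_k=\Psi(T_k,q_k,u(T_k),\hat z_k)$, and $(\varphi_j)$ is an $H$-orthonormal basis of $Q_{n_k}$. We set $q(t)=q_k$ on $I_k$. Past readings need not be stored.

**Assumption 1.1.** There are $X\in\{H,U\}$, $L,M,c>0$ and $\alpha\in(0,1]$ such that the following hold for almost all $t$ and all $q\in\mathcal D$.

- **(A1)** The set $\mathcal D\ni q^*$ is bounded, closed and convex in $H$, and $\mathcal D-\mathcal D\subset X$. With $P_n$ the $H$-orthogonal projection onto $Q_n$, the numbers
$$a_n:=\sup_{p,p'\in\mathcal D}\|(\mathrm{Id}-P_n)(p-p')\|_X$$
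are finite and tend to zero.
- **(A2)** $\|f(q,z)-f(q^*,z)\|_{X^*}\le L\|q-q^*\|$.
- **(A3)** The map $f(q,\cdot):U\to U^*$ is $L$-Lipschitz, and $\langle f(q,u)-f(q,v),u-v\rangle\ge M\|u-v\|_U^2$.
- **(A4)** The slope is defined for $u\in U$, $v\in H$, and
$$\|S(q,u,v)-S(q,u,z)\|_{\mathcal L(U,H)}\le L\|v-z\|^\alpha .$$
- **(A5)** In both $\mathcal L(H)$ and $\mathcal L(U)$, the multiplier is continuously differentiable and bounded by $L$. There are $\Lambda_n<\infty$ with $\|\Psi w\|\le\Lambda_n\|w\|$ for all $w\in Q_n$ and all arguments of $\Psi$.
- **(A6)** $\langle F_k(q),q-q^*\rangle\ge c\|q-q^*\|^2$ for $k\ge k_0$.

By (A2), (A3) and the theory of monotone evolution equations [14, Chapter 8], equation (7) has a unique solution in $L^2(I_k;U)\cap H^1(I_k;U^*)$ for each value of $u(k)\in H$. Hence (7)–(9) is well defined almost surely.

### Discussion of assumptions

**Remark 1.2.** Condition (C) implies (A6) with $W=\chi\,\mathrm{Id}$. On bounded sets, the linearization hypothesis of [10] implies (A2) with $X=U$. Condition (A1) makes $\mathcal D$ compact in $H$. Conditions (A4) and (A5) are tailored to equations that are semilinear in the state. The principal part may depend on $q$.

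**Remark 1.3.** Suppose that (A3) holds only for $f+\mathcal C$, with some $\mathcal C\in\mathcal L(H)$, and that $\mathcal Cz(t)$ is known exactly. The results of Sections 2.1 and 2.2 then apply to $f+\mathcal C$ and $g+\mathcal Cz$. For $\mathcal C$ of finite rank this is the feedback of [3].

**Remark 1.4.** Injectivity of $G$ cannot simply be dropped. Let $A:U\to U^*$ be the Riesz map, and suppose $Gw=0$ for an eigenvector $w$ of $A$. The model $f(q,u)=Au+q$, $g=0$, satisfies (C). Yet the stationary solutions $(q^*,z)=(0,0)$ and $(-Aw,w)$ produce the same data.

## 2 Convergence analysis

Put $r=u-z$, $e=q-q^*$, $e_k=q_k-q^*$ and $Y_k=\int_{I_k}\|r\|_U^2\,dt$. In Sections 2.1 and 2.2, generic constants $C$ depend only on the quantities in Assumption 1.1, on $G$ and the design choices, on $\sigma$, and on a bound for $\|r(0)\|$.

### 2.1 Convergence with a pilot of fixed accuracy

**The state error.** Subtract (1) from (7) and test with $r$. By (A2), (A3) and Young's inequality,
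$$\frac{d}{dt}\|r\|^2+M\|r\|_U^2\le K\|e\|^2,\qquad K:=\frac{L^2\max\{1,C_U\}^2}{M}.\tag{10}$$
With $\kappa=M/C_U^2$, Gronwall's lemma gives
$$\|r(t)\|^2\le\exp(-\kappa t)\|r(0)\|^2+K\int_0^t\exp(-\kappa(t-s))\|e(s)\|^2\,ds.\tag{11}$$
Since $\mathcal D$ is bounded, $\|r(t)\|$ and $Y_k$ are bounded by a deterministic constant.

On one window, (10) yields both
$$\|r(k+1)\|^2+MY_k\le\|r(k)\|^2+K\|e_k\|^2$$
and
$$\|r(k+1)\|^2\le\exp(-\kappa)\|r(k)\|^2+K\|e_k\|^2 .$$
Averaging the two and putting $\kappa_1=(1-\exp(-\kappa))/2$, we obtain
$$\|r(k+1)\|^2+\tfrac M2Y_k\le(1-\kappa_1)\|r(k)\|^2+K\|e_k\|^2.\tag{12}$$

**The update direction.** Write $n=n_k$. The trajectory $u|_{I_k}$ is $\mathcal F_k$-measurable, and the first factor in (8) equals $\xi_k-[Gr(T_k)](\theta_k)$. Applying the second bound in (5) to a countable dense set of unit vectors in $Q_n$ shows that $\sum_j|R_n\Psi_k\varphi_j|^2\le V_n$ almost everywhere on $\Theta$. Therefore
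$$\mathbb E_k\|\Gamma_k\|^2\le V_n\big(\sigma^2+\|G\|^2Y_k\big).\tag{13}$$

Let $k\ge k_0$ and $w\in Q_n$. Given $(\mathcal F_k,T_k,\hat z_k)$, the mean of $(\Gamma_k,w)$ is $-(Gr(T_k),R_n\Psi_kw)_Z$. By (5), (A4) and (A5), this differs from $-(\Psi(q_k,u,z)w,r)\big|_{t=T_k}$ by at most
$$\big(\delta+L^2\|\hat z_k-z(T_k)\|^\alpha\big)\,\|r(T_k)\|_U\,\|w\|.$$
Now apply $\mathbb E_k$. From (4), (6) and the inequalities of Cauchy–Schwarz and Jensen,
$$|\mathbb E_k(\Gamma_k,w)-\langle F_k(q_k),w\rangle|\le C_1\delta^\alpha Y_k^{1/2}\|w\|,\qquad C_1:=1+L^2.$$
Thus the bias is proportional to the tracking error.

Take $w=P_ne_k$ and note that $(\Gamma_k,e_k)=(\Gamma_k,P_ne_k)$. By (A1), (A2) and (A5), $|\langle F_k(q_k),e_k-P_ne_k\rangle|\le L^2a_n\|e_k\|$. Hence (A6) gives
$$\begin{aligned}\mathbb E_k(\Gamma_k,e_k)&\ge c\|e_k\|^2-C_1\big(a_n+\delta^\alpha Y_k^{1/2}\big)\|e_k\|\\&\ge\frac c2\|e_k\|^2-\frac{C_1^2}{c}\big(a_n^2+\delta^{2\alpha}Y_k\big).\end{aligned}\tag{14}$$

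**The total error.** Fix $\delta\in(0,1]$ with
$$\delta^{2\alpha}\le\frac{c^2M}{16KC_1^2},\tag{15}$$
and define
$$m=\frac{c}{2K},\qquad E_k=\|e_k\|^2+m\gamma_k\|r(k)\|^2,\qquad \zeta_k=-2\gamma_k(\Gamma_k-\mathbb E_k\Gamma_k,e_k).$$
The projection $\Pi_{\mathcal D}$ is nonexpansive and fixes $q^*$, so
$$\|e_{k+1}\|^2\le\|e_k\|^2-2\gamma_k\mathbb E_k(\Gamma_k,e_k)+\zeta_k+\gamma_k^2\|\Gamma_k\|^2.$$
Insert (14), add $m\gamma_k$ times (12), and use $\gamma_{k+1}\le\gamma_k$ and (15). Whenever $k\ge k_0$ and $c\gamma_k\le2\kappa_1$, the result is
$$E_{k+1}\le\Big(1-\frac{c\gamma_k}2\Big)E_k-\frac{mM}{4}\gamma_kY_k+\frac{2C_1^2}{c}\gamma_ka_{n_k}^2+\zeta_k+\gamma_k^2\|\Gamma_k\|^2.\tag{16}$$
If also $\gamma_kV_{n_k}\|G\|^2\le mM/4$, then (13) gives
$$\mathbb EE_{k+1}\le\Big(1-\frac{c\gamma_k}2\Big)\mathbb EE_k+\frac{2C_1^2}{c}\gamma_ka_{n_k}^2+\sigma^2\gamma_k^2V_{n_k}.\tag{17}$$

We use the tuning
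$$\gamma_k=\frac{\gamma}{k+1},\quad\gamma\ge\frac4c,\qquad n_k\to\infty,\quad V_{n_k}=O(k^{1-\varepsilon})\ \text{ for some }\varepsilon>0.\tag{18}$$
It can always be met by letting $n_k$ grow slowly. Under (18),
$$\mathcal B(t):=\frac1{(1+t)^2}\sum_{0\le j\le t}\Big(1+(j+1)a_{n_j}^2+\sigma^2V_{n_j}\Big)\longrightarrow0\qquad\text{as }t\to\infty.\tag{19}$$

**Proposition 2.1.** *Let Assumption 1.1, (5), (6) and (15) hold, and let $(q_0,u_0)\in\mathcal D\times H$.*

*(i) With the tuning (18), $\|e(t)\|+\|r(t)\|\to0$ almost surely, and*
$$\mathbb E\big[\|e(t)\|^2+\|r(t)\|^2\big]\le C\mathcal B(t).$$

*(ii) Suppose $\sigma=0$ and $a_n=0$ for some $n$. With $n_k\equiv n$ and a sufficiently small constant gain, this expectation decays exponentially.*

*Proof.* Under (18), both (16) and (17) hold for all large $k$, and $1-c\gamma_k/2\le(k-1)/(k+1)$. Multiplying (17) by $k(k+1)$ gives
$$k(k+1)\,\mathbb EE_{k+1}\le(k-1)k\,\mathbb EE_k+C\big((k+1)a_{n_k}^2+\sigma^2V_{n_k}\big).$$
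Summation yields $\mathbb E\|e(t)\|^2\le C\mathcal B(t)$. Since $(1+t)^2\mathcal B(t)$ is nondecreasing, $\mathcal B(s)\le(1+t-s)^2\mathcal B(t)$ for $s\le t$. The bound for $r$ now follows from (11).

By (13) and (18), $\sum_k\gamma_k^2\,\mathbb E\|\Gamma_k\|^2<\infty$. As $e_k$ is bounded, the martingale differences $\zeta_k$ have summable variances. Hence the tails
$$\Xi_k=\sum_{j\ge k}\big(\zeta_j+\gamma_j^2\|\Gamma_j\|^2\big)$$
exist and tend to zero almost surely. By (16),
$$E_{k+1}+\Xi_{k+1}\le\Big(1-\frac{c\gamma_k}2\Big)(E_k+\Xi_k)+\gamma_k\Big(\frac c2\Xi_k+Ca_{n_k}^2\Big).$$
The last bracket tends to zero and $\sum_k\gamma_k=\infty$, so $\limsup_k(E_k+\Xi_k)\le0$. Thus $e_k\to0$ almost surely, and (11) gives $r(t)\to0$.

In case (ii), inequality (17) reads $\mathbb EE_{k+1}\le(1-c\gamma_0/2)\,\mathbb EE_k$ for $k\ge k_0$. Together with (11) this proves the claim. ∎

**Remark 2.2.** Suppose that $\int_{I_k}\|z\|_U^2\,dt$ is bounded and that further sensors of type (2) are read at time $T_k$, conditionally independently. In the notation of Auxiliary result A.1(a), a reading $y$ at position $\theta$ gives the estimate $y\sum_i\ell_i(\theta)\phi_i$ of $z(T_k)$. Its bias is at most $\varepsilon\|z(T_k)\|_U$, and its variance is at most $C_\varepsilon(\|z(T_k)\|_U^2+\sigma^2)$. For small $\varepsilon$, the average over a sufficiently large fixed number of sensors satisfies (6). A single copy of (7)–(9) then suffices.

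### 2.2 Case of a single sensor

We now use only the data (2). For $p\in\mathcal D$, let $v_p$ solve $D_tv_p+f(p,v_p)=g$ with $v_p(0)=u_0$. By (10) and (11),
$$\int_{I_k}\|v_p-z\|_U^2\,dt\le C_2^2\big(\|p-q^*\|^2+\exp(-\kappa k)\|r(0)\|^2\big),\tag{20}$$
where $C_2$ depends only on $K$, $M$ and $\kappa$.

We need the following *separation property*: for each $\rho>0$ there is $c_\rho>0$ such that
$$p\in\mathcal D,\quad\|p-q^*\|\ge\rho,\quad k\ge k_0\quad\Longrightarrow\quad\int_{I_k}\|v_p-z\|\,dt\ge c_\rho.\tag{21}$$
It follows from Assumption 1.1. Indeed, splitting $p-q^*$ by $P_n$ in (A6) and using (4) gives
$$c\|p-q^*\|\le L^2a_n+\Lambda_n\int_{I_k}\|v_p-z\|\,dt,$$
and we choose $n$ with $L^2a_n\le c\rho/2$.

Let $p_1,\dots,p_J\in\mathcal D$ be an $\eta$-net of $\mathcal D$ in $H$. Put $v_i=v_{p_i}$ and $s_{jj'}=\operatorname{sign}(Gv_j-Gv_{j'})$. Following Yatracos [18], define
$$A_k(i,j,j')=\frac1k\sum_{l<k}s_{jj'}(T_l,\theta_l)\big([Gv_i(T_l)](\theta_l)-y_l\big)$$
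and select
$$i_k=\operatorname*{argmin}_i\ \max_{j,j'}|A_k(i,j,j')|.\tag{22}$$
Ties go to the smallest index, and $i_0=1$. The averages $A_k$ can be updated recursively.

**Proposition 2.3.** *Assume (A1)–(A3) and (21), and let $\rho>0$. If $\eta$ is small enough, then*
$$\mathbb P\big(\|p_{i_k}-q^*\|\ge\rho\big)\le\frac{C}{k+1},$$
*and almost surely this event occurs for only finitely many $k$. The threshold for $\eta$ depends only on $c_\rho$, $C_2$, $\operatorname{diam}\mathcal D$, $G$ and the spaces.*

*Proof.* Put
$$\operatorname{dist}_k(v,v')=\frac1k\int_0^k\|G(v-v')\|_{L^1(\mu)}\,dt,\qquad\bar A_k(i,j,j')=\frac1k\int_0^k\!\!\int_\Theta s_{jj'}\,G(v_i-z)\,d\mu\,dt.$$
By (20), each $k(A_k-\bar A_k)$ is a sum of martingale differences with uniformly bounded variances. So $\varepsilon_k:=\max_{i,j,j'}|A_k-\bar A_k|$ satisfies $\mathbb E\varepsilon_k^2\le C/k$. The strong law for martingales gives $\varepsilon_k\to0$ almost surely.

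Choose $i^*$ with $\|p_{i^*}-q^*\|\le\eta$. We have $|\bar A_k(i,j,j')|\le\operatorname{dist}_k(v_i,z)$, so (22) gives
$$\operatorname{dist}_k(v_{i_k},v_{i^*})=\bar A_k(i_k,i_k,i^*)-\bar A_k(i^*,i_k,i^*)\le2\operatorname{dist}_k(v_{i^*},z)+2\varepsilon_k.$$
Consequently,
$$\operatorname{dist}_k(v_{i_k},z)\le3\operatorname{dist}_k(v_{i^*},z)+2\varepsilon_k.\tag{23}$$

Apply Auxiliary result A.1(b) with $\varepsilon C_2(1+\operatorname{diam}\mathcal D)=c_\rho/2$. By (20) and (21), every $i$ with $\|p_i-q^*\|\ge\rho$ satisfies
$$\liminf_k\operatorname{dist}_k(v_i,z)\ge c':=c_\rho/(2C_\varepsilon).$$
On the other hand, $\limsup_k\operatorname{dist}_k(v_{i^*},z)\le\|G\|C_2\eta$. Let $\eta\le c'/(12\|G\|C_2)$. Then, beyond a deterministic index, (23) shows that $\|p_{i_k}-q^*\|\ge\rho$ implies $\varepsilon_k\ge c'/4$. Both claims follow. ∎

The *supervised system* runs $J$ copies of (7)–(9) on the same readings. Copy $i$ uses the pilot $\hat z_k=v_i(T_k)$. On $I_k$, the output $(q,u)$ is that of copy $i_k$.

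**Theorem 2.4.** *Let Assumption 1.1 hold, let $G$ be injective, and let the data be given by (2). Choose $\delta$, $R_n$, $\gamma_k$ and $n_k$ according to (15), (5) and (18). There is $\eta>0$, determined by $G$ and the quantities in Assumption 1.1, such that the supervised system on any finite $\eta$-net has the following properties for every $\sigma<\infty$ and every $(q_0,u_0)\in\mathcal D\times H$.*

*(i) $q(t)\to q^*$ and $u(t)-z(t)\to0$ in $H$ almost surely.*

*(ii) With $\mathcal B$ as in (19),*
$$\mathbb E\big[\|q(t)-q^*\|^2+\|u(t)-z(t)\|^2\big]\le C\mathcal B(t)\longrightarrow0 .$$

*(iii) Suppose $a_n=O(n^{-a})$ and $V_n=O(n^b)$ with $a,b>0$. Then $n_k=\lceil(k+1)^{1/(2a+b)}\rceil$ is admissible, and the bound in (ii) is $O(t^{-2a/(2a+b)})$.*

*Proof.* Take $0<\rho\le\delta/(2C_UC_2)$, and take $\eta$ from Proposition 2.3. Call $i$ *good* if $\|p_i-q^*\|<\rho$. For good $i$ and large $k$, (20) gives
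$$\mathbb E_k\|v_i(T_k)-z(T_k)\|^2=\int_{I_k}\|v_i-z\|^2\,dt\le\delta^2.$$
Hence Proposition 2.1 applies to every good copy.

By (11), the errors $(e^i,r^i)$ of all copies are uniformly bounded. On $I_k$ we therefore have
$$\|e\|^2+\|r\|^2\le\sum_{i\text{ good}}\big(\|e^i\|^2+\|r^i\|^2\big)+C\,\mathbf 1_{\{i_k\text{ is not good}\}}.$$
Since $\mathcal B(t)\ge1/(2+2t)$, Propositions 2.1 and 2.3 give (i) and (ii). In case (iii), the $j$-th summand in (19) is $O((j+1)^{b/(2a+b)})$, which gives the stated rate. ∎

### 2.3 Case of complete exact data

We return to the data used in [10, Proposition 2.1]. If $z$ is known, $F_k$ can be evaluated without differentiating it:
$$\langle F_k(q),w\rangle=\int_{I_k}\big[\langle f(q,z)-g,Ww\rangle-(z,W'w)\big]\,dt.$$
Let $Q\hookrightarrow U$ be a Hilbert space. Fix $\gamma>0$ and put $\varepsilon_k=(2+4c\gamma)^{-k}$. Define $q_{k+1}\in Q$ by
$$(q_{k+1}-q_k,w)+\gamma\langle F_k(q_{k+1}),w\rangle+\varepsilon_k(q_{k+1},w)_Q=0\qquad\text{for all }w\in Q.\tag{24}$$
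As in [10], the state solves $D_tu+f(q_k,z)+\mathcal C(u-z)=g$ on $I_k$, where $\mathcal C\in\mathcal L(U,U^*)$ and $\langle\mathcal Cv,v\rangle\ge M\|v\|_U^2$.

**Proposition 2.5.** *Let $q^*\in Q$. Let $f(\cdot,z(t)):H\to U^*$ be continuous, with*
$$\|f(q,z)-f(q^*,z)\|_{U^*}\le L(\|q\|)\,\|q-q^*\|$$
*for an increasing function $L$. Let (A6) hold for all $q\in Q$ and $k\ge0$, with a multiplier that is $C^1$ in $\mathcal L(U)$. Then (24) is solvable. For any $(q_0,u_0)\in H\times H$ and any choice of solutions,*
$$\|e(t)\|^2+\|r(t)\|^2=O(\exp(-\omega t))\qquad\text{for every }\omega<\min\{\log(1+2c\gamma),\,M/C_U^2\}.$$

*Proof.* Solving for the last term turns (24) into a fixed point equation $q=\mathcal Tq$. By dominated convergence, $\mathcal T:H\to Q$ is continuous, so $\mathcal T$ is compact on $Q$. If $q=s\mathcal Tq$ with $0<s\le1$, testing with $e=q-q^*$ gives
$$(1+c\gamma)\|e\|^2+\frac{\varepsilon_k}{s}(q,q-q^*)_Q\le(e_k,e).$$
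Hence $(q,q-q^*)_Q\le\|e_k\|^2/(4\varepsilon_k)$, which bounds $\|q\|_Q$ independently of $s$. Schaefer's fixed point theorem gives a solution.

For $s=1$, the same inequality and $(q,q-q^*)_Q\ge-\|q^*\|_Q^2/4$ yield
$$(1+2c\gamma)\|e_{k+1}\|^2\le\|e_k\|^2+\tfrac12\varepsilon_k\|q^*\|_Q^2.$$
Thus $(1+2c\gamma)^k\|e_k\|^2\le\|e_0\|^2+\|q^*\|_Q^2$. Finally, (10) and (11) hold with $L(\sup_k\|q_k\|)$ in place of $L$. ∎

Conditions (A1), (A3) and (A4) are not used here. Any exponential rate can be reached by the choice of $\gamma$ and $\mathcal C$.

## 3 Examples

Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain, scaled to unit volume. Take $H=L^2(\Omega)$ and $U=H_0^1(\Omega)$ with $\|v\|_U=\|\nabla v\|$. The sensor reads a point value at a uniformly distributed position, so $G$ is the embedding and $R_n=\mathrm{Id}$.

Let $(\lambda_j,\varphi_j)$ be the Dirichlet eigenpairs of $-\Delta$, and let $Q_n=\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$. Put $\|w\|_{(\beta)}^2=\sum_j\lambda_j^\beta(w,\varphi_j)^2$. For a known background $q_b\in C^1(\overline\Omega)$ and $R_0>0$, we assume
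$$q^*\in\mathcal D:=\{q:\ \|q-q_b\|_{(\beta)}\le R_0,\ \ \underline q\le q\le\overline q\}.$$
The norm $\|\cdot\|_{(\beta)}$ encodes boundary conditions. It is finite for compactly supported $H^\beta$ functions. The set $\mathcal D$ is compact in $C(\overline\Omega)$ if $\beta>d/2$, and bounded in $C^1(\overline\Omega)$ if $\beta>1+d/2$.

Both examples have the form
$$f(q,u)=-\nabla\cdot\big(\nu_q\nabla(u+h)\big)+N(q,u+h).\tag{25}$$
Here $h\in L^2_{\rm loc}([0,\infty);H^1(\Omega))$ is a known bounded extension of the Dirichlet data, and $\bar z=z+h$ is the physical state. The coefficient $\nu_q\ge\underline\nu>0$ will be bounded in $C^1(\overline\Omega)$, uniformly over $\mathcal D$. Throughout we assume, for some $B>0$ and $\vartheta\in(0,1]$,
$$|\bar z|\le B,\qquad N\in C^{1,\vartheta}\big([\underline q,\overline q]\times[-B,B]\big),\qquad\min\partial_uN>-\underline\nu\lambda_1.\tag{26}$$
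We extend $N$ affinely in $u$, so that $\partial_uN(q,u)=\partial_uN(q,[u])$, where $[u]$ is the truncation of $u$ to $[-B,B]$. This does not affect (1). Three of the hypotheses can be checked for both examples at once.

**(A3)** follows from (26) and Poincaré's inequality.

**(A4)** Take
$$S(q,u,v)=-\nabla\cdot(\nu_q\nabla\,\cdot\,)+\int_0^1\partial_uN\big(q,h+v+s(u-v)\big)\,ds.$$
Put $d'=\max\{d,3\}$ and $\alpha=\min\{\vartheta,2/d'\}$. The difference $S(q,u,v)-S(q,u,z)$ is multiplication by a function bounded by
$$C\min\{1,|v-z|^\vartheta\}\le C|v-z|^\alpha .$$
Its $L^{d'}$ norm is at most $C\|v-z\|^\alpha$. The embedding $U\hookrightarrow L^{2d'/(d'-2)}$ and Hölder's inequality give (A4).

**(A5)** Let $W$ be multiplication by $\chi(t)b(t,x)$, where $b$ is bounded in $C^2(\overline{I_k\times\Omega})$ uniformly in $k$. Jumps of $b$ at integer times are harmless, because $\chi$ and $\chi'$ vanish there. By Auxiliary result A.2, for $w\in Q_n$,
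$$\|\Psi w\|_{L^\infty}\le C\big(\|w\|_{W^{1,\infty}}+\|\Delta w\|_{L^\infty}\big)\le C\lambda_n^{1+d/4}\|w\|.$$
Weyl's law gives $\lambda_n\asymp n^{2/d}$. Hence (A5) holds, and (5) holds for every $\delta$ with
$$V_n=Cn^{1+4/d}.\tag{27}$$

### 3.1 Identification of a reaction coefficient without monotonicity

Let $\nu_q\equiv\nu>0$ be a known constant, and take $X=H$. Then (A1) holds with $a_n\le2R_0\lambda_{n+1}^{-\beta/2}=O(n^{-\beta/d})$, and (A2) holds with $L_0=\max|\partial_qN|$. In place of coercivity we assume persistence of excitation:
$$\int_{I_k}\|N(q,\bar z)-N(q^*,\bar z)\|^2\,dt\ge c_0\|q-q^*\|^2\qquad\text{for all }q\in\mathcal D,\ k\ge0.\tag{28}$$
Each copy in the supervised system will now have its own multiplier and its own admissible set.

**Theorem 3.1.** *Let $\beta>d/2$, let (26) and (28) hold with $c_0>0$, and let $\bar z$ be uniformly continuous on $[0,\infty)\times\overline\Omega$. There is a supervised system, using one point reading (2) per window, whose parameter and state errors tend to zero in $L^2(\Omega)$ almost surely and satisfy*
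$$\mathbb E\big[\|q(t)-q^*\|^2+\|u(t)-z(t)\|^2\big]\le C(1+t)^{-\frac{2\beta}{2\beta+4+d}}.$$
*Its design uses only the known model, $\mathcal D$, $B$, $c_0$ and a modulus of continuity for $\bar z$. The constant $C$ depends only on these, on $\sigma$, and on a bound for $\|u_0-z(0)\|$.*

*Proof.* For $q\in\mathcal D$, write
$$\phi_q:=N(q,\bar z)-N(q^*,\bar z)=b_q\,(q-q^*),\qquad b_q:=\int_0^1\partial_qN\big(q^*+s(q-q^*),\bar z\big)\,ds.$$
We may assume $c_0\le L_0^2$. Remove intervals of length $c_0/(4L_0^2)$ from both ends of $I_k$. This lowers the integral in (28) by at most $c_0\|q-q^*\|^2/2$, and $\chi$ is bounded below on what remains. So there is $c=c(c_0,L_0)>0$ with
$$\int_{I_k}\chi\|\phi_q\|^2\,dt\ge2c\|q-q^*\|^2.\tag{29}$$
The functions $\phi_q$ and $b_{q^*}$ are uniformly bounded and have a common modulus of continuity, determined by the data listed in the theorem.

On $\Sigma_k=I_k\times\Omega$ we use the smoothing operator
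$$\mathcal M_\tau\phi=\frac{j_\tau*(\phi\mathbf 1_{\Sigma_k})}{j_\tau*\mathbf 1_{\Sigma_k}},$$
where $j_\tau$ is the standard space-time mollifier of radius $\tau$. It satisfies $\|\mathcal M_\tau\phi\|_{C^2(\overline\Sigma_k)}\le C_\tau\|\phi\|_{L^2(\Sigma_k)}$. Moreover, $\|\mathcal M_\tau\phi-\phi\|_\infty$ is at most the modulus of continuity of $\phi$ at $\tau$.

*Step 1: separation.* Let $\|p-q^*\|\ge\rho$. Put $w=\chi\chi_0\mathcal M_{\tau'}\phi_p$, where $\chi_0\in C_c^\infty(\Omega;[0,1])$. Choose $\tau'$ small and $\chi_0=1$ outside a set of small measure, independently of $p$ and $k$. Then (29) gives $\int_{\Sigma_k}\phi_pw\ge c\rho^2$.

The function $r=v_p-z$ solves $D_tr-\nu\Delta r+\bar Nr=-\phi_p$ with $|\bar N|\le\max|\partial_uN|$. Therefore
$$c\rho^2\le\int_{\Sigma_k}r\,(D_tw+\nu\Delta w-\bar Nw)\le C_\rho\int_{I_k}\|r\|\,dt.$$
This proves (21), so Proposition 2.3 applies for every $\rho>0$.

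*Step 2: local coercivity.* Let copy $i$ start at $p_i$ and use
$$\mathcal D_i=\{q\in\mathcal D:\|q-p_i\|\le\rho\},\qquad W_i=\chi b^i,\qquad b^i=\mathcal M_\tau\big(\partial_qN(p_i,[v_i+h])\big).$$
The function $b^i|_{\Sigma_k}$ is available at time $k+1$, when the update is made.

First fix $\tau$ so that $\|\mathcal M_\tau b_{q^*}-b_{q^*}\|_\infty\le c/(2L_0)$. Then $\|b^i\|_{C^2}\le C_\tau L_0$. This fixes the constants in (A2)–(A5), and hence $\delta$ in (15), independently of $\rho$ and of the net.

Let $\|p_i-q^*\|<\rho$, so that $q^*\in\mathcal D_i$. By (20) and the Hölder continuity of $\partial_qN$, for large $k$,
$$\|b^i-\mathcal M_\tau b_{q^*}\|_{L^\infty(\Sigma_k)}\le C_\tau'\rho^\vartheta.$$
Since $\mathcal D$ is compact in $C(\overline\Omega)$, the $L^\infty$ diameter of $\mathcal D_i$ tends to zero as $\rho\to0$, uniformly in $p_i$. The same is then true of $\sup_{q\in\mathcal D_i}\|b_q-b_{q^*}\|_\infty$.

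We can thus fix $\rho\le\delta/(2C_UC_2)$ so small that $|b^i-b_q|\le c/L_0$ on $\Sigma_k$, for all such $i$, all $q\in\mathcal D_i$ and all large $k$. By (29),
$$\int_{\Sigma_k}\chi\,\phi_q\,b^i(q-q^*)=\int_{\Sigma_k}\chi\phi_q^2+\int_{\Sigma_k}\chi\,\phi_q\,(b^i-b_q)(q-q^*)\ge c\|q-q^*\|^2.$$
This is (A6) for $(\mathcal D_i,W_i)$.

*Step 3: conclusion.* Choose the net by Proposition 2.3. Every good copy satisfies Assumption 1.1 and (6). All copies have bounded errors, because $\mathcal D_i\subset\mathcal D$. The proof of Theorem 2.4 now applies with $a=\beta/d$ and $b=1+4/d$. ∎

**Remark 3.2.** By the Cauchy–Schwarz inequality, (C) implies (28). In particular, (28) holds for the example $N(q,u)=qu+u^3|q|^{2/3}q$ of [10], with $\underline q\ge0$ and $\bar z\ge\underline c>0$. The converse fails, as two examples with $\underline q\ge0$ show.

- For $N(q,u)=qu$, it suffices that $\int_{I_k}\bar z(t,x)^2\,dt\ge c_0$ for all $x$ and $k$. The state may change sign and have time average zero.
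- The function $N(q,u)=\sin(qu)+\overline q\,u$ oscillates in $q$. Here it suffices that each $\bar z(\cdot,x)$ is Lipschitz with a common constant and covers a fixed interval $[u_1,u_2]$, $u_1<u_2$, in every window. Indeed, the divided difference $(\sin su-\sin s'u)/(s-s')$ is analytic in $u$ and has derivative $1$ at $u=0$. Its $L^2(u_1,u_2)$ norm therefore has a positive minimum over $s,s'\in[\underline q,\overline q]$. A change of variables gives (28).

The exponent in Theorem 3.1 is optimal for the parameter error, already among stationary states. For the Schrödinger equation it is the known offline minimax exponent, see [17].

**Proposition 3.3.** *Let $q_b\equiv s_0\in(\underline q,\overline q)$, $h\equiv h_0\in(-B,B)$ and $g\equiv N(s_0,h_0)$. Let $N$ satisfy (26), be smooth near $(s_0,h_0)$, and have $\partial_qN(\cdot,h_0)>0$ on $[\underline q,\overline q]$. Let the errors be independent centred Gaussians with variance $\sigma^2>0$. There is $c'>0$ such that, for all large $k$, every estimator $\hat q$ based on $k$ point readings, at adaptively chosen times and positions, satisfies*
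$$\sup\mathbb E\|\hat q-q^*\|^2\ge c'k^{-\frac{2\beta}{2\beta+4+d}}.$$
*The supremum is over the pairs $(q^*,z)$ that satisfy the hypotheses of Theorem 3.1 with one suitable fixed $c_0$ and modulus of continuity.*

The proof is given in the Appendix.

### 3.2 Identification of a diffusion coefficient

Now let $\nu_q=q$ with $\underline\nu=\underline q>0$, and take $X=U$. In [10] the term $u\Delta q$ is added to the equation to obtain coercivity, see also [9, Remark 2]. We leave the equation unchanged and use a time-averaged condition of the kind introduced by Richter [13].

**Proposition 3.4.** *Let $\beta>1+d/2$ and let (26) hold. Assume $\partial_qN(\cdot,\bar z)\ge0$ and*
$$\bar z\in L^\infty(0,\infty;W^{1,\infty}(\Omega))\cap L^2_{\rm loc}([0,\infty);H^2(\Omega)).$$
*Suppose that a known function $0\le b\in C^2(\overline\Omega)$ satisfies*
$$\int_{I_k}\chi\,(\nabla b\cdot\nabla\bar z-b\,\Delta\bar z)\,dt\ge2c>0\qquad\text{a.e. in }\Omega,\text{ for all }k.$$
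*Then Theorem 2.4 applies with $W=\chi b$, and the mean square error is $O\big(t^{-2(\beta-1)/(2\beta+2+d)}\big)$.*

*Proof.* Condition (A1) holds with $a_n\le2R_0\lambda_{n+1}^{-(\beta-1)/2}$. Condition (A2) follows from the boundedness of $\nabla\bar z$ and $\partial_qN$. The function $e=q-q^*$ lies in $C^1(\overline\Omega)$ and vanishes on $\partial\Omega$, so
$$\int_\Omega e\,\nabla\bar z\cdot\nabla(be)\,dx=\frac12\int_\Omega e^2\,(\nabla b\cdot\nabla\bar z-b\,\Delta\bar z)\,dx.$$
The contribution of $N$ is nonnegative, and (A6) follows. Theorem 2.4(iii) and (27) give the rate. ∎

This is the exponent obtained offline for the stationary Darcy problem in [12, 17]. We do not claim that it is optimal.

## 4 Conclusions and outlook

For dissipative equations with a compact parameter set, nonlinear online identification is possible from one randomly placed noisy reading per window, under averaged coercivity and the regularity conditions of Assumption 1.1. For the reaction coefficients of Section 3.1, persistence of excitation suffices, and the online method has the best possible exponent.

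Three restrictions remain. Sensors confined to a fixed subdomain or to the boundary are not covered, because $G$ is then not injective. Unstable dynamics need exact feedback data, as in Remark 1.3. Finally, the size of the model bank is a covering number of $\mathcal D$, and a cheaper way to obtain a pilot from a single sensor would be useful in practice.

## Appendix

**Auxiliary result A.1.** *Let $G\in\mathcal L(U,Z)$ be injective, and let $\varepsilon>0$.*

*(a) There is a finite sum $R\psi=\sum_i(\psi,\phi_i)\ell_i$, with $\phi_i$ orthonormal in $H$ and $\ell_i\in L^\infty(\mu)$, such that*
$$|(Gv,R\psi)_Z-(v,\psi)|\le\varepsilon\|v\|_U\|\psi\|\qquad\text{for all }v\in U,\ \psi\in H.$$

*(b) There is $C_\varepsilon$ with $\|v\|\le\varepsilon\|v\|_U+C_\varepsilon\|Gv\|_{L^1(\mu)}$ for all $v\in U$.*

*Proof.* (a) Let $(\phi_i)$ be an orthonormal basis of $H$. The embedding $H\to U^*$ is compact, so it is within $\varepsilon/2$ in operator norm of a finite partial sum $\sum_i(\cdot,\phi_i)\phi_i$. The functionals $v\mapsto(Gv,\ell)_Z$ with $\ell\in L^\infty(\mu)$ separate the points of $U$, so they are dense in $U^*$. Approximating each of the finitely many $\phi_i$ by such a functional proves (a).

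(b) Otherwise there are $v_j$ with $\|v_j\|_U=1$ and $\|v_j\|>\varepsilon+j\|Gv_j\|_{L^1}$. A subsequence converges weakly in $U$ and strongly in $H$. Its limit $v$ satisfies $\|v\|\ge\varepsilon$ and $Gv=0$, a contradiction. ∎

Part (a) with $\varepsilon\Lambda_n\le\delta$ gives (5), with $V_n=\Lambda_n^2\|R\|^2_{\mathcal L(H,L^\infty)}$.

**Auxiliary result A.2.** *In the setting of Section 3, every $w\in Q_n$ satisfies*
$$\|w\|_{W^{1,\infty}}+\|\Delta w\|_{L^\infty}\le C\lambda_n^{1+d/4}\|w\|.$$

*Proof.* The Dirichlet heat kernel is dominated by the Gaussian kernel, so $\|\exp(t\Delta)\|_{\mathcal L(L^2,L^\infty)}\le Ct^{-d/4}$. Take $t=1/\lambda_n$. We can write $\Delta w=\exp(t\Delta)\tilde w$ with $\tilde w\in Q_n$ and $\|\tilde w\|\le3\lambda_n\|w\|$, which bounds $\|\Delta w\|_{L^\infty}$. The elliptic $W^{2,p}$ estimate with $p>d$ gives $\|w\|_{W^{1,\infty}}\le C\|\Delta w\|_{L^\infty}$. ∎

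**Proof of Proposition 3.3.** We use Assouad's method [16, Chapter 2].

*Step 1: the alternatives.* Fix $0\ne\psi\in C_c^\infty((0,1)^d)$. For small $\tau>0$, choose $J\asymp\tau^{-d}$ disjoint cubes $K_j=x_j+\tau(0,1)^d$ in $\Omega$. For $\omega\in\{0,1\}^J$ and $0<\varepsilon\le1$, put
$$z_\omega(x)=\varepsilon\tau^{\beta+2}\sum_j\omega_j\,\psi\big((x-x_j)/\tau\big).$$
By the implicit function theorem, the equation $N(q_\omega,h_0+z_\omega)=g+\nu\Delta z_\omega$ is solved by $q_\omega=s_0+\Phi(\Delta z_\omega,z_\omega)$. Here $\Phi$ is smooth near $0$, with $\Phi(0)=0$ and $\partial_1\Phi(0)\ne0$. Thus $z_\omega$ is a stationary solution of (1) with parameter $q_\omega$. Moreover,
$$q_\omega-s_0=\varepsilon\tau^\beta\sum_j\omega_j\,\psi_\tau\big((\cdot-x_j)/\tau\big),$$
where $\psi_\tau\to\partial_1\Phi(0)\Delta\psi\ne0$ in $C_c^\infty((0,1)^d)$ as $\tau\to0$, uniformly in $\varepsilon$.

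It follows that $\|q_\omega-s_0\|_{(2l)}\le C_l\,\varepsilon\tau^{\beta-2l}$ for integers $l\ge0$. Interpolation gives $\|q_\omega-s_0\|_{(\beta)}\le C\varepsilon$. Fix $\varepsilon$ with $C\varepsilon\le R_0$. Then $q_\omega\in\mathcal D$ for small $\tau$. Since $z_\omega\to0$ in $C^1(\overline\Omega)$ and $\partial_qN(\cdot,h_0)>0$, the hypotheses of Theorem 3.1 hold uniformly in $\omega$ and in small $\tau$.

*Step 2: the testing bound.* Let $\omega^j$ be $\omega$ with entry $j$ flipped, and let $\mathbb P_\omega$ be the law of the data. Each reading lies in at most one cube. The chain rule for the Kullback–Leibler divergence therefore gives, for every adaptive design,
$$\frac1J\sum_j\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega^j})\le\frac{k\,\tau^{2\beta+4}\|\psi\|_\infty^2}{2\sigma^2J}\le Ck\,\tau^{2\beta+4+d}.$$
Let $\tau$ be a small multiple of $k^{-1/(2\beta+4+d)}$, so that this is at most $1/2$. By the inequalities of Pinsker and Jensen, the total variation distances $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})$ have average at most $1/2$ over $j$.

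The difference $q_\omega-q_{\omega^j}$ is supported in $K_j$, and its squared norm is at least a constant times $\tau^{2\beta+d}$. For any estimator,
$$\mathbb E_\omega\|\hat q-q_\omega\|_{L^2(K_j)}^2+\mathbb E_{\omega^j}\|\hat q-q_{\omega^j}\|_{L^2(K_j)}^2\ge\tfrac12\|q_\omega-q_{\omega^j}\|^2\big(1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})\big).$$
Summing over $j$ and averaging over $\omega$ bounds the maximal risk below by a constant times $J\tau^{2\beta+d}\asymp k^{-2\beta/(2\beta+4+d)}$. ∎
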